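# Robust Information about 3-Sparse Signals: Undecidability One Corruption beyond Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Halder, Reiffers-Masson, Aïssa-El-Bey and Thoppe determined the maximal robust information in arbitrary linear measurements in two settings: an unrestricted signal with at most $q$ corrupted measurements, and a $k$-sparse signal with none. In both, this information is the value of a computable linear map.

We show that no computable description exists in general when the signal is sparse *and* the measurements are corrupted. For every $k\ge3$ and $q\ge1$, there is a fixed $0$–$1$ matrix that determines every $k$-sparse signal under $q-1$ corruptions, while under $q$ corruptions it is undecidable whether some robust function separates two given rational signals. The same holds for nonnegative signals and for path–link matrices. The bound on $k$ is optimal for $0$–$1$ matrices: for $k\le2$ we give a polynomial-time algorithm. For i.i.d. Gaussian $m\times n$ matrices with $2\le k<n$, $q\ge1$ and $m=k+2q$, almost surely the smallest robust solution sets are countable, yet every measurable robust function is constant almost everywhere.

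## 1 Introduction

Sparse signals and sparse corruption often occur together. In a network, for instance, a few links are congested and a few probes are falsified. The standard model is

$$y=Ax^\star+e,\qquad \|x^\star\|_0\le k,\qquad \|e\|_0\le q, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is known. Conditions for recovering $x^\star$ from (1) are well studied [3, 4, 5].

Halder et al. [1] asked what survives when exact recovery fails. They call a function of the signal *robust* if it agrees on any two signals that can produce the same $y$. They then seek the smallest level set through $x^\star$ that a robust function can have. Writing $\Sigma_k$ for the $k$-sparse vectors, they solve the two extreme cases of (1).

- **No sparsity** ($k=n$). The set is $x^\star+\ker U$, where $U$ projects onto the intersection of the row spaces left by all deletions of $2q$ rows [1, Theorem 1].
- **No corruption** ($q=0$). The set is $(x^\star+\ker A)\cap\Sigma_k$ [1, Theorem 7].

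Computing $U$ is NP-hard when $q$ is part of the input [1, Theorem 3], but takes polynomial time for fixed $q$. One might therefore expect an equally explicit answer between the two extremes.

**Example 1.** Let $k=q=1$ and

$$A=\begin{bmatrix}1&1\\1&2\\1&3\end{bmatrix}.$$

Without corruption the signal is determined. Without sparsity, $U=0$. With both, the signals $(t,0)$ and $(0,t')$ can produce the same $y$ exactly when $t\in\{t',2t',3t'\}$. The smallest robust solution set through $(t,0)$ therefore consists of the points $2^a3^bt$, with $a,b\in\mathbb Z$, on both axes. The sign of $t$ is robust, and so is the rationality of $t$.

The solution sets in Example 1 are orbits of a group, but they are still easy to describe. This leads to our question.

*Given $A$, $k$ and $q$, can the maximal robust information in (1) always be computed, or at least be expressed by a measurable function of the signal?*

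Both answers are negative.

### 1.1 Our Contributions

1. **Undecidability.** For $k\ge3$ and $q\ge1$, every computably enumerable equivalence relation occurs as the relation "carries the same robust information" on an explicit sequence of signals, for some $0$–$1$ matrix (Theorem 1). The matrix allows exact recovery under $q-1$ corruptions. In particular, the relation is undecidable for one fixed matrix with $k=3$ and $q=1$ (Corollary 1).

2. **A matching algorithm.** For $0$–$1$ matrices and $k\le2$, the relation is decidable in polynomial time, even with $q$ part of the input (Theorem 2). Since $q=0$ is trivial, this classifies every pair $(k,q)$ for $0$–$1$ matrices as polynomial-time or undecidable.

3. **Gaussian matrices.** The all-or-nothing transition of [1, Theorem 4] does not extend to sparse signals. For $2\le k<n$, $q\ge1$ and $m=k+2q$, almost surely no measurable function expresses the maximal robust information (Theorem 3).

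4. **Applications.** Undecidability persists in network tomography with nonnegative link values. It also persists without any sparsity assumption if copies of one polynomial sensor are allowed (Section 6).

These results limit extensions of the theorems of [1] and do not contradict them.

## 2 Formalizing Robustness

Throughout, $1\le k\le n$, $0\le q<m/2$ and $\mathbb N=\{0,1,\dots\}$. We write $\varepsilon_i$ for the unit vectors, $\mathbb R^S$ for the vectors supported in $S$, and $A_{T,S}$ for the submatrix with rows $T$ and columns $S$. The first definition combines the two used in [1].

**Definition 1.** A function $\mathscr G$ on $\Sigma_k$, with arbitrary codomain, is *robust* if $\mathscr G(x)=\mathscr G(x')$ whenever $Ax+e=Ax'+e'$ for some $q$-sparse $e,e'$. Its level sets are *robust solution sets*.

**Definition 2.** Signals $x,x'\in\Sigma_k$ are *confusable* if $\|A(x-x')\|_0\le2q$. A *chain* is a finite sequence in $\Sigma_k$ whose consecutive terms are confusable. We write $x\sim x'$ if a chain joins $x$ to $x'$, and $[x]$ for the class of $x$.

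**Proposition 1.** *The smallest robust solution set containing $x$ is $[x]$. If $A$ is rational, then $\sim$ is computably enumerable (c.e.) on rational signals.*

*Proof.* A vector is a difference of two $q$-sparse vectors exactly when it is $2q$-sparse. So a function is robust exactly when it is constant on every class. The map $x\mapsto[x]$ is such a function.

Now fix the endpoints and length of a chain, a $k$-set containing the support of each term, and $m-2q$ rows of agreement for each consecutive pair. The existence of such a chain is the solvability of a rational linear system. These choices can be enumerated. ∎

## 3 Main results

Proposition 1 shows that $\sim$ is c.e. Our main theorem shows that every c.e. equivalence relation occurs. For $k\ge3$ and $i\in\mathbb N$, put

$$x^{(i)}=\bigl(2^{i+1}+\tfrac12,\ \tfrac13,\ \underbrace{1,\dots,1}_{k-2},\ 0,\dots,0\bigr)\in\Sigma_k .$$

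**Theorem 1.** *Let $k\ge3$ and $q\ge1$, and let $E$ be a c.e. equivalence relation on $\mathbb N$. There is a $0$–$1$ matrix $A$ with the following properties.*

1. *Distinct $x,x'\in\Sigma_k$ satisfy $\|A(x-x')\|_0\ge2q$. In particular, every $k$-sparse signal is determined under $q-1$ corruptions.*
2. *Under $q$ corruptions, $x^{(i)}\sim x^{(j)}$ if and only if $i\,E\,j$.*
3. *Statement 2 remains true if chains may use only nonnegative signals.*

The proof has three parts. We first build a matrix whose chains simulate a prescribed set of moves on sparse vectors. We then simulate a graph with two counters by moves on 3-sparse vectors. Finally, we encode $E$ in such a graph. Chains are reversible and may use any real signals, so the main task is to exclude unintended chains.

### 3.1 From moves to measurements

Call a nonzero $z\in\mathbb R^N$ *admissible* if $z^\perp$ is spanned by $0$–$1$ vectors. Given $z_1,\dots,z_J$, a *move* joins two $k$-sparse vectors $w,w'\in\mathbb R^N$ with $w-w'\in\mathbb Rz_j$ for some $j$.

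**Proposition 2.** *For every $k$ and all admissible $z_1,\dots,z_J\in\mathbb R^N$, with $N\ge2$, there is a $0$–$1$ matrix $A$ with $n\ge N$ columns such that:*

- *(a) distinct $x,x'\in\Sigma_k$ satisfy $\|A(x-x')\|_0\ge2$;*
- *(b) for $q=1$ and $k$-sparse $w,w'\in\mathbb R^N$, we have $(w,0)\sim(w',0)$ if and only if a sequence of moves joins $w$ to $w'$.*

*If the moves use only nonnegative vectors, the chain can be chosen nonnegative.*

*Proof.* **Construction.** Put $\lambda=2N-1$ and $D=(2k+1)\lambda$. For each $j$, let $b_{j,1}$ be a unit vector $\varepsilon_i$ with $b_{j,1}^\top z_j\ne0$. Let $b_{j,2},\dots,b_{j,\lambda}$ list a $0$–$1$ basis of $z_j^\perp$ twice.

A signal $x$ consists of a first block $x_0\in\mathbb R^N$ and blocks $x_{j,t}\in\mathbb R^N$ for $j\in[J]$ and $t\in[D]$. We call $t$ the *depth* and read $x_{j,0}$ as $x_0$. Define

$$\pi(x)=x_0+\sum_{j=1}^J\sum_{t=1}^Dx_{j,t},\qquad \phi_{j,t}(x)=\sum_{t'=t}^Dx_{j,t'}\quad(t\in[D]).$$

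For each *color* $c\in[\lambda]$, the matrix $A$ measures:

- **(M1)** every coordinate of $\pi-\sum_j\phi_{j,c}$;
- **(M2)** every coordinate of $\phi_{j,c+(l-1)\lambda}-\phi_{j,c+l\lambda}$, for $j\in[J]$ and $l\in[2k]$;
- **(M3)** $b_{j,c}^\top\phi_{j,c+2k\lambda}$, for $j\in[J]$;
- **(M4)** the sum of all measurements (M1)–(M3) of color $c$.

Within one color, the rows (M1)–(M3) are $0$–$1$ vectors with disjoint supports. So (M4) is also a $0$–$1$ row. Because of (M4), two signals that differ in one measurement of a color differ in at least two measurements of that color.

**Moves give chains.** Transfer the entire $i$th entry of $x_{j,t}$ to the $i$th entry of $x_{j,t-1}$. This does not increase the support size, and it preserves nonnegativity and $\pi$. Among the tail sums $\phi$, it changes only coordinate $i$ of $\phi_{j,t}$.

That coordinate is used only by the color $c\equiv t\pmod\lambda$. In (M1)–(M3) it occurs once with a minus sign and at most once with a plus sign. If it occurs twice, (M4) is unchanged. In either case at most two measurements change. Repeating such transfers gives

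$$x\sim(\pi(x),0)\qquad\text{for all }x\in\Sigma_k. \tag{2}$$

Now let $w-w'\in\mathbb Rz_j$. Place $w$ in block $(j,D)$ and zeros elsewhere. Then (M1) and (M2) vanish, and the only possibly nonzero measurements of color $c$ are one of type (M3) and (M4), both equal to $b_{j,c}^\top w$. Replacing $w$ by $w'$ therefore changes at most two measurements, both of color 1. By (2), $(w,0)\sim(w',0)$. The chain is nonnegative if $w$ and $w'$ are.

**Chains give moves.** Let $x,x'\in\Sigma_k$ differ in at most two measurements. Call a color *clean* if they agree in all its measurements. At most one color is not clean.

The two signals have at most $2k$ nonzero entries in total. Hence, for some $l\in\{0,\dots,2k\}$, both vanish at all depths $l\lambda+1,\dots,(l+1)\lambda$. Put

$$w_j=\sum_{t>(l+1)\lambda}x_{j,t}\quad(j\in[J]),\qquad w_0=\pi(x)-\sum_{j\ge1}w_j,$$

and define $w'_j$ from $x'$ in the same way. The $w_j$ are sums over disjoint sets of blocks, so

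$$\sum_{j\ge0}\|w_j\|_0\le k,\qquad \sum_{j\ge0}\|w'_j\|_0\le k. \tag{3}$$

For every color $c$ we have $\phi_{j,c+l\lambda}(x-x')=w_j-w'_j$. If $c$ is clean, (M2) extends this to

$$\phi_{j,c+l'\lambda}(x-x')=w_j-w_j'\qquad(0\le l'\le2k). \tag{4}$$

Then (M1) gives $w_0=w_0'$, and (M3) gives $b_{j,c}^\top(w_j-w'_j)=0$. Each basis vector of $z_j^\perp$ belongs to two colors, at least one of which is clean. Thus $w_j-w_j'\in\mathbb Rz_j$.

In the sum $\pi(x)=\sum_jw_j$, replace the $w_j$ by the $w_j'$ one at a time. Begin with the indices for which $\|w_j'\|_0\le\|w_j\|_0$. The sum of the support sizes is first nonincreasing and then increasing, so by (3) it never exceeds $k$. Hence moves join $\pi(x)$ to $\pi(x')$. Applying this along a chain proves (b).

Finally, suppose $\|A(x-x')\|_0\le1$. Then every color is clean. Color 1 forces $w_j=w_j'$ for all $j\ge1$, so $\pi(x-x')=0$. By (4), every $\phi_{j,t}(x-x')$ vanishes too. Thus $x=x'$, which proves (a). ∎

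### 3.2 Two counters in three nonzero entries

A *counter graph* is a finite simple graph with three kinds of edges. Its *configurations* are triples $(s,a,b)$, where $s$ is a vertex and $a,b\in\mathbb Z$.

- A *step* from $s$ to $s'$ has a label $\delta\in\{\pm1\}^2$. It joins $(s,a,b)$ to $(s',a+\delta_1,b+\delta_2)$.
- An *$a$-test* between $s$ and $s'$ joins $(s,0,b)$ to $(s',0,b)$.
- A *$b$-test* between $s$ and $s'$ joins $(s,a,0)$ to $(s',a,0)$.

All these connections can be traversed in both directions.

Take two coordinates $u,v$, one coordinate for each vertex, and two private coordinates $g,g'$ for each test. Encode a configuration by

$$w(s,a,b)=\varepsilon_s+\alpha\,\varepsilon_u+\beta\,\varepsilon_v,\qquad \alpha=a+\tfrac12,\quad\beta=b+\tfrac13 .$$

Use the following vectors $z$:

$$\begin{aligned}
&\varepsilon_{s'}-\varepsilon_s+\delta_1\varepsilon_u+\delta_2\varepsilon_v &&\text{for each step from $s$ to $s'$},\\
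&2\varepsilon_s+\varepsilon_u-\varepsilon_v-\varepsilon_g-\varepsilon_{g'} &&\text{for each endpoint $s$ of an $a$-test},\\
&3\varepsilon_s-\varepsilon_u+\varepsilon_v-\varepsilon_g-\varepsilon_{g'} &&\text{for each endpoint $s$ of a $b$-test}.
\end{aligned}\tag{5}$$

The offsets $\frac12$ and $\frac13$ will rule out accidental cancellations.

**Proposition 3.** *The vectors (5) are admissible. With $k=3$, two encoded configurations are joined by moves if and only if the configurations are connected. A path with nonnegative counters gives moves through nonnegative vectors.*

*Proof.* For a vector $z$ in (5), consider these $0$–$1$ vectors:

- the unit vectors outside the support of $z$;
- the vectors $\varepsilon_i+\varepsilon_{i'}$ with $z_i=1$ and $z_{i'}=-1$;
- for a test, the sum of $\varepsilon_s$ and $z_s$ of the three unit vectors that have coefficient $-1$.

Their common orthogonal complement is $\mathbb Rz$, so $z$ is admissible.

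Let $w$ have support $Q$ of size exactly three. Passing to $w-\tau z$, with $\tau\ne0$, creates $|\operatorname{supp}z\setminus Q|$ nonzero entries. It cancels the entries $i\in Q\cap\operatorname{supp}z$ whose ratio $w_i/z_i$ equals $\tau$. The result is 3-sparse only in these cases:

- **(I)** $z$ is a step vector, $Q\subset\operatorname{supp}z$, and at least one entry is cancelled.
- **(II)** $z$ is a step vector meeting $Q$ in exactly two coordinates, and both are cancelled. These two entries of $w$ then have equal absolute value.
- **(III)** $z$ is a test vector, $Q\subset\operatorname{supp}z$, and at least two entries are cancelled.

We list all moves from an encoded configuration and from the other vectors they lead to. Denominators are taken in lowest terms.

*Encoded configurations.* The entries of $w=w(s,a,b)$ have denominators $1,2,3$, so (II) is impossible.

In case (I), $z$ belongs to a step between $s$ and some $s'$, and exactly one entry is cancelled. Cancelling $s$ gives the encoding of the neighboring configuration. Cancelling $u$ gives entries on $(s,s',v)$ with denominators $(2,2,6)$. Cancelling $v$ gives entries on $(s,s',u)$ with denominators $(3,3,6)$. Call these last two vectors *step intermediates*. Together with the two encodings, they are all the 3-sparse points of the line $w+\mathbb Rz$.

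In case (III), the ratios at $(s,u,v)$ are $(\frac12,\alpha,-\beta)$ for an $a$-test and $(\frac13,-\alpha,\beta)$ for a $b$-test. Two ratios coincide exactly when $a=0$ or $b=0$, respectively. The results are the *test intermediates*

$$(\beta+\tfrac12)\varepsilon_v+\tfrac12(\varepsilon_g+\varepsilon_{g'})\qquad\text{and}\qquad(\alpha+\tfrac13)\varepsilon_u+\tfrac13(\varepsilon_g+\varepsilon_{g'}). \tag{6}$$

*Step intermediates.* The support contains two vertices, which excludes (III). Every step vector involves both $u$ and $v$. Hence (II) would require the entry with denominator 6 to equal a vertex entry in absolute value, which is impossible. In case (I), the step is the original one, because the graph is simple. So the move stays on the same line.

*Test intermediates.* Every step vector meets the support in only one coordinate. So only the two vectors of the original test apply. The ratios at $g$ and $g'$ are equal, and they differ from the third ratio, which has denominator 6. The move must cancel $g$ and $g'$. It yields the encoding at one of the two endpoints of the test, with the same counters.

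Thus moves through intermediates connect only adjacent configurations. Conversely, each step is one move, and each test is two moves through (6). These vectors are nonnegative when the counters are. ∎

### 3.3 Encoding an equivalence relation

This part adapts the classical encodings of Minsky [6] and Conway [7].

A register machine has finitely many states and finitely many registers with values in $\mathbb N$. An instruction either increments a register, or branches on whether a register is zero and decrements it if not. For every total computable $f:\mathbb N\to\mathbb N$, some such machine, started with contents $(l,0,\dots,0)$, halts with contents $(f(l),0,\dots,0)$ [6].

**Proposition 4.** *For every c.e. equivalence relation $E$, there is a counter graph with a vertex $s_0$ such that $(s_0,2^{i+1},0)$ and $(s_0,2^{j+1},0)$ are connected if and only if $i\,E\,j$. In that case, a path with nonnegative counters connects them.*

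*Proof.* **Machines.** Write $E=\{(f_1(l),f_2(l)):l\in\mathbb N\}$ with $f_1,f_2$ total and computable. Take machines for $f_1$ and $f_2$ on the same $d\ge2$ registers, with initial states $s_1,s_2$. Let their state sets be disjoint except for a common halting state $s_0$.

Form an undirected graph by joining each machine configuration to its successor. Also join $(s_1;l,0,\dots,0)$ to $(s_2;l,0,\dots,0)$ for every $l$.

If $i\,E\,j$, this graph connects $(s_0;i,0,\dots,0)$ to $(s_0;j,0,\dots,0)$. For the converse, fix $i$ and consider the configurations whose runs halt with contents $(j,0,\dots,0)$ for some $j\,E\,i$. This set is closed under successor edges in both directions, by determinism. It is closed under the additional edges because $f_1(l)\,E\,f_2(l)$. So the converse holds.

**Affine rules.** Encode register contents $(r_1,\dots,r_d)$ by $h=\prod_\nu p_\nu^{r_\nu}$, where $p_1=2,p_2,\dots,p_d$ are the first $d$ primes. All edges above are then described by finitely many rules

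$$(s,\ r+Mt)\leftrightarrow(s',\ r'+M't)\qquad(t\in\mathbb Z), \tag{7}$$

with $0\le r<M$ and $0\le r'<M'$. Explicitly, if $p$ is the prime of the register concerned:

- an increment is $(s,t)\leftrightarrow(s',pt)$;
- a decrement is $(s,pt)\leftrightarrow(s',t)$;
- a zero branch is $(s,r+pt)\leftrightarrow(s',r+pt)$, for $0<r<p$;
- the additional edges are $(s_1,r+Pt)\leftrightarrow(s_2,r+Pt)$, where $P=p_2\cdots p_d$ and $r$ runs over the residues coprime to $P$.

Each rule, used in either direction, takes a valid code to a valid code.

**The counter graph.** Start with one vertex for each machine state. For each side $(s,r,M)$ of each rule (7), add the following, using new vertices:

- a vertex $o$, joined to $s$ by a $b$-test;
- a path of $2r$ steps from $o$ to a vertex $\bar o$, labelled alternately $(-1,1)$ and $(-1,-1)$, where $\bar o=o$ if $r=0$;
- a cycle of $2M+2$ steps at $\bar o$, labelled $(1,1)$, $(-1,1)$, and then alternately $(-1,1)$ and $(-1,-1)$.

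Join the vertices $\bar o,\bar o'$ of the two sides of the rule by an $a$-test. The resulting graph is simple.

The path adds $(-2r,0)$ to the counters, and the cycle adds $(-2M,2)$. Starting from $(o,2h,0)$ and using only steps, the reachable counter values are therefore exactly

$$(2(h-Mt),\,2t)\ \text{ at }o,\qquad(2(h-r-Mt),\,2t)\ \text{ at }\bar o\qquad(t\in\mathbb Z).$$

Among these configurations, the $b$-test is available only at $(o,2h,0)$. The $a$-test is available only if $h=r+Mt$ for some $t$, and then only at $(\bar o,0,2t)$. On the other side, $(\bar o',0,2t)$ is connected by steps to $(o',2(r'+M't),0)$, and the same description applies.

Hence configurations of the form $(s,2h,0)$ are connected exactly as the rules (7) prescribe. If $h>0$, then $t\ge0$. Following the path once and the cycle $t$ times, on each side, keeps both counters nonnegative. Finally, the contents $(i,0,\dots,0)$ have code $h=2^i$. ∎

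### 3.4 Proof of Theorem 1 and consequences

*Proof of Theorem 1.* Take the graph of Proposition 4 and the vectors (5). Add $k-3$ idle coordinates, on which the vectors (5) vanish and the encodings equal 1. The vectors remain admissible. No move changes an idle coordinate, so the other coordinates remain 3-sparse and Proposition 3 applies.

Order the coordinates so that $u,v,s_0$ and the idle ones come first. Then $x^{(i)}$ is the encoding of $(s_0,2^{i+1},0)$, padded with zeros. Proposition 2 gives statements 1 and 2 for $q=1$. It also gives a nonnegative chain whenever $i\,E\,j$, which proves statement 3.

For general $q$, repeat every row $q$ times. This multiplies $\|A(x-x')\|_0$ by $q$, so it yields statement 1 and leaves confusability unchanged. ∎

**Corollary 1.** *For every $k\ge3$ and $q\ge1$, there is a fixed $0$–$1$ matrix, allowing exact recovery under $q-1$ corruptions, such that under $q$ corruptions:*

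1. *it is undecidable, given $i$, whether $x^{(i)}$ lies in the smallest robust solution set containing $x^{(0)}$;*
2. *the signals $x^{(i)}$ fall into infinitely many classes, but every robust $\mathscr G:\Sigma_k\to\mathbb N$ for which $i\mapsto\mathscr G(x^{(i)})$ is computable is constant on these signals.*

*Proof.* Let $E$ be $\beta$-convertibility of $\lambda$-terms, under an effective numbering. It is c.e., and it has infinitely many classes by the Church–Rosser theorem. By Scott's theorem [8, §6.6], no nonempty proper union of its classes is decidable. Apply this to the class of $0$ and to the level sets of $i\mapsto\mathscr G(x^{(i)})$. ∎

**Remark 1.** Each individual observation is only mildly ambiguous. By statement 1 of Theorem 1, distinct explanations of the same $y$ have disjoint corruption supports of size $q$. So there are at most $m/q$ explanations, and for rational $y$ they can be listed. The undecidability arises because a robust function must be consistent across all observations.

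**Remark 2.** Apply the construction to the two rules $(s,2t)\leftrightarrow(s,t)$ and $(s,1+2t)\leftrightarrow(s,2+3t)$, with $k=3$ and $q=1$. For the resulting explicit matrix, the signals $(2h+\frac12,\frac13,1,0,\dots,0)$, $h=1,2,\dots$, lie in one class if and only if the Collatz conjecture holds.

## 4 Computation for Sparsity at Most Two

**Theorem 2.** *For $k\le2$, there is a polynomial-time algorithm that, given a $0$–$1$ matrix $A$, an integer $0\le q<m/2$ and rational signals $x,x'\in\Sigma_k$ in binary, decides whether $x\sim x'$.*

The key fact is that an invertible $2\times2$ matrix with entries in $\{0,1\}$ has determinant $\pm1$. We first solve an orbit problem for such matrices. The method is Stallings folding [9], with repeated letters processed in bulk as in Gurevich and Schupp [10]. An integer vector is *primitive* if its entries have greatest common divisor 1.

**Proposition 5.** *Suppose we are given finitely many copies of $\mathbb Z^2$ and maps between them, each an invertible $0$–$1$ matrix. One can decide in polynomial time whether two given primitive vectors are connected by these maps and their inverses.*

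*Proof.* Put $L=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $R=L^\top$. A *state* is a pair $\sigma=(V,\Pi)$, where $V$ is one of the copies and $\Pi$ is one of the eight signed permutation matrices. For primitive $p\in\mathbb N^2$, call $(\sigma;p)$ a *name* of the vector $\Pi p\in V$. Each primitive vector has between one and eight names.

Let $B:V\to V'$ be one of the maps or an inverse, and let $X\in\{L,R\}$. The cone $\Pi X\mathbb R_{\ge0}^2$ is one of the eight sectors cut out by the axes and diagonals. The entries of $B$ lie in $\{0,\pm1\}$, so neither row of $B$ changes sign on this sector. Hence

$$B\Pi X=\Pi'Y,$$

where $\Pi'$ is a signed permutation matrix and $Y$ is a nonnegative integer matrix of determinant 1. Such a $Y$ is a product $Z_1\cdots Z_l$ of factors $L$ and $R$. Only finitely many $Y$ occur, so $l$ is bounded.

For every such identity, join $((V,\Pi);Xp)$ to $((V',\Pi');Yp)$ for all $p$. Every primitive vector of $\mathbb N^2$ has the form $Lp$ or $Rp$. So any sequence of maps can be followed on names, starting from any name. It therefore suffices to test whether two given names are connected.

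An *arrow* $\sigma\xrightarrow{Z}\sigma'$, with $Z\in\{L,R\}$, joins $(\sigma;Zp)$ to $(\sigma';p)$ for all $p$. Express each joining rule by a path of arrows labelled $Z_1,\dots,Z_l$ from $(V',\Pi')$ through new states, together with an arrow labelled $X$ from $(V,\Pi)$ to the end of this path. At the $i$th new state, $p$ is just another name for $\Pi'Z_1\cdots Z_ip$. So no inequivalent vectors become connected.

If two arrows leave one state with the same label, merge the arrows and their endpoints. The names identified in this way were already connected. After polynomially many merges, each state has at most one outgoing arrow with each label.

Call $(\sigma;p)$ *small* if $p\in\{(1,0),(0,1),(1,1)\}$. Outgoing arrows take small names to small names. For any other $p$, exactly one of $L^{-1}p$ and $R^{-1}p$ is nonnegative, and it has a smaller coordinate sum. So a name that is not small has at most one successor.

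Follow successors until reaching a small name or a name with no successor. Two names are connected exactly when they end at the same name, or at small names connected within the polynomial-size graph of small names.

The descent is the subtractive Euclidean algorithm. It consists of $O(\log\|p\|_1)$ runs of a single label. During a run, the sequence of states stops or enters a cycle within polynomially many steps. The outcome of the run can therefore be computed by division with remainder. ∎

*Proof of Theorem 2.* **Step 1: a diagram of small spaces.** Take a separate copy of $\mathbb R^S$ for each $k$-set $S$. For each pair $S,S'$, possibly equal, the matrix $[A_{[m],S}\mid A_{[m],S'}]$ has at most 16 distinct rows. For each set of distinct rows with total multiplicity at least $m-2q$, form the matrix $[F\mid F']$ of those rows. There are $O(n^4)$ such matrices in all. Vectors $p\in\mathbb R^S$ and $p'\in\mathbb R^{S'}$ are confusable exactly when $Fp=F'p'$ for one of them.

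For each $[F\mid F']$, add new copies of the spaces $\operatorname{im}F$ and $\operatorname{im}F'$, using one copy if the images coincide. Identify $p$ with $Fp$, and $p'$ with $F'p'$. If the images differ, also identify their common points, which form a subspace of dimension at most one.

Let $\equiv$ be the equivalence relation generated by these identifications. Two vectors with the same image under $F$ are confusable, and so are two copies of the same signal. Hence $\equiv$ restricts to $\sim$ on signals. All origins are equivalent.

On each two-dimensional image, use two independent ambient coordinates. Every map between planes is then an invertible $0$–$1$ matrix.

A *link* is an identification $tu\equiv tu'$ for all $t\in\mathbb R$, where $u,u'$ are rational and possibly zero. The intersections above are links, and so are the maps with one-dimensional domain.

**Step 2: removing singular maps.** Group the planes into components under the invertible maps. Suppose a plane in some component has a map to a space of smaller dimension. Choose a rational line in its kernel. Transport this line along a spanning tree to obtain a line $K_V$ in each plane $V$ of the component. Points of $V$ that differ by an element of $K_V$ are equivalent, so we may replace each $V$ by $V/K_V$.

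Links remain links. Every map from a plane of this component becomes a linear relation, that is, a subspace of a product of two spaces of dimension at most one. If this subspace has dimension at most one, it is a link. Otherwise it makes both lines equivalent to the origin, which amounts to two links.

After treating all such components, only links and invertible $0$–$1$ maps between planes remain. The new vectors come from products of polynomially many bounded matrices, so they have polynomial bit length.

**Step 3: tracking scale factors.** Give each one-dimensional space a rational coordinate. Every nonzero rational vector is uniquely $tp$, with $t>0$ and $p$ primitive. The invertible maps lie in $\mathrm{GL}_2(\mathbb Z)$, so they preserve $t$.

Form a graph whose vertices are the primitive vectors in the directions of the images of $x,x'$ and of all link vectors $\pm u,\pm u'$, omitting zero vectors.

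- Join two vertices by an edge of gain 1 if the invertible maps connect them. Proposition 5 decides this.
- For a link with $u=\alpha p$ and $u'=\alpha'p'$, where $\alpha,\alpha'>0$, add edges $p\to p'$ and $-p\to-p'$ of gain $\alpha'/\alpha$. Reversing an edge inverts its gain.
- For a link with exactly one nonzero side, mark both directions of that side as *null*.

A sequence of identifications alternates between stretches of invertible maps and links. Hence, for a vertex $p$, we have $tp\equiv0$ exactly when the component of $p$ contains a null vertex. This settles the problem if $x$ or $x'$ is equivalent to zero.

Otherwise write their images as $tp$ and $t'p'$. They are equivalent exactly when some walk from $p$ to $p'$ has gain product $t'/t$. If a walk exists, the possible products form a coset of the subgroup of $\mathbb Q_{>0}$ generated by the gains of the fundamental cycles of that component.

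It remains to test membership in this subgroup. Factor refinement [12] finds, in polynomial time, pairwise coprime integers greater than 1 over which all the numerators and denominators factor. Comparing exponents gives a system of linear equations over $\mathbb Z$, which is solvable in polynomial time [13]. ∎

## 5 Gaussian Random Matrices

For unrestricted signals and $q\ge1$, a Gaussian matrix almost surely gives either exact recovery or no robust information [1, Theorem 4]. Sparse signals have intermediate regimes. In one of them, the behavior of Example 1 is typical.

We equip $\Sigma_k$ with the sum of the $k$-dimensional Lebesgue measures on the spaces $\mathbb R^S$, $|S|=k$. Parts 1 and 3 below are standard linear algebra, included to complete the picture.

**Theorem 3.** *Let $A\in\mathbb R^{m\times n}$ have i.i.d. standard normal entries. Let $2\le k<n$ and $1\le q<m/2$, and put $r=m-2q$. Almost surely:*

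1. *If $r>k$, then $[x]=\{x\}$ for almost every $x\in\Sigma_k$. This holds for every $x$ if and only if $r\ge\min(2k,n)$.*
2. *If $r=k$, then every $y$ has finitely many explanations and every class is countable. Nevertheless, every measurable robust function $\Sigma_k\to\mathbb R^d$ is constant almost everywhere. In particular, no such function has the classes as its level sets.*
3. *If $r<k$, then $\Sigma_k$ is a single class.*

*Proof.* Almost surely every square submatrix of $A$ is invertible. Signals $x\in\mathbb R^S$ and $x'\in\mathbb R^{S'}$ are confusable exactly when $A_{T,S}x=A_{T,S'}x'$ for some $T$ of size $r$.

**Part 1.** Any $k+1$ columns of $A_{T,[n]}$ are independent. So the maps $A_{T,S}$ are injective, and they have different images for different $S$. The signals of $\mathbb R^S$ that are confusable with another signal thus lie in finitely many proper subspaces. Moreover, $A_{T,[n]}$ annihilates a nonzero $2k$-sparse vector exactly when $r<\min(2k,n)$.

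**Part 3.** The first $r+1\le k$ rows of $A_{[m],S}$ are independent. The spans of their $r$-element subsets therefore intersect in $\{0\}$. Taking orthogonal complements, the kernels of the $A_{T,S}$ span $\mathbb R^S$. Adding kernel vectors one at a time gives a chain from $0$ to any point of $\mathbb R^S$.

**Part 2.** Every $A_{T,S}$ is invertible, so each signal is confusable with finitely many signals. This gives the first two assertions.

Fix $S$, an index $i\in S$ and an index $j\notin S$. Let $\Gamma$ be the group of all $g\in\mathrm{GL}(\mathbb R^S)$ such that $gx\sim x$ for every $x\in\mathbb R^S$. We show that the closure of $\Gamma$ contains all shears

$$\theta_h(x)=x+x_ih,\qquad h\in H:=\{h\in\mathbb R^S:h_i=0\}.$$

For $l\in[k+1]$, put $T_l=[k+1]\setminus\{l\}$ and $\zeta^l=A_{T_l,S}^{-1}A_{T_l,\{j\}}\in\mathbb R^S$. The rows in $T_l$ annihilate $\zeta^l-\varepsilon_j$. By Cramer's rule, no coordinate of $\zeta^l$ in $S$ vanishes. Write $\zeta=\zeta^{k+1}$.

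For $l\le k$, the vector $\zeta^l-\zeta$ is annihilated by the rows $[k]\setminus\{l\}$. It is not annihilated by row $l$, since otherwise $A_{[k+1],S\cup\{j\}}$ would be singular. So it is a nonzero multiple of column $l$ of $A_{[k],S}^{-1}$. These columns form a basis and have no zero entries. Let $d_l$ be the multiple of $\zeta^l-\zeta$ whose $i$th coordinate is 1.

For $x\in\mathbb R^S$ and $\tau=x_i/\zeta_i$, consider

$$x,\qquad x-\tau(\zeta-\varepsilon_j),\qquad x+\tau(\zeta^l-\zeta).$$

This is a chain, because the middle term is supported in $(S\setminus\{i\})\cup\{j\}$. Hence $\Gamma$ contains

$$g_l(x)=x+(\mu_l-1)x_i\,d_l,\qquad \mu_l=\zeta^l_i/\zeta_i\notin\{0,1\}.$$

Almost surely $\mu_1\ne-1$ as well. Indeed, $\zeta$ does not depend on the entry $A_{k+1,j}$, whereas $\zeta^1_i$ is an affine function of it with nonzero slope.

Each $g_l$ fixes $H$ pointwise and multiplies $x_i$ by $\mu_l$. Direct calculation gives

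$$(g_lg_1)^{-1}g_1g_l=\theta_{(\mu_1-1)(\mu_l-1)(d_1-d_l)},\qquad g_1^{-1}\theta_hg_1=\theta_{\mu_1h}.$$

Thus the additive group $\{h\in H:\theta_h\in\Gamma\}$ contains a basis of $H$. It is also invariant under multiplication by $\mu_1$ and $\mu_1^{-1}$. Since $|\mu_1|\ne1$, it contains arbitrarily small nonzero multiples of each basis vector. It is therefore dense in $H$, as required.

Now let $\mathscr G$ be measurable and robust. By taking components and composing with $\arctan$, we may assume it is real and bounded. For a continuous, compactly supported $\psi$ on $\mathbb R^S$, the quantity

$$\int\mathscr G(\theta_hx)\psi(x)\,dx=\int\mathscr G(x)\psi(\theta_{-h}x)\,dx$$

is continuous in $h$ and constant on a dense set containing $0$. So $\mathscr G\circ\theta_h=\mathscr G$ almost everywhere, for every $h\in H$.

Take $h=t\varepsilon_{i'}$ with $i'\in S\setminus\{i\}$. Since $x_i\ne0$ almost everywhere, Fubini's theorem gives $\mathscr G(x+s\varepsilon_{i'})=\mathscr G(x)$ for almost all $(x,s)$. The index $i$ was arbitrary and $k\ge2$, so this holds for every $i'\in S$. Hence $\mathscr G$ is almost everywhere constant on $\mathbb R^S$.

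Finally, the isomorphism $A_{T,S'}^{-1}A_{T,S}$ sends each signal to a confusable one. So the constant does not depend on $S$. ∎

## 6 Stylized Applications

### 6.1 Network tomography

The matrix in Theorem 1 can be taken to be the path–link matrix of a network, with repeated probes allowed.

Represent the columns of $A$ by vertex-disjoint links. For each row, join its links into a simple path, inserting two new connecting links and a new node between consecutive links. Then probe each connecting link by itself $2q+1$ times.

Signals that differ on a connecting link now differ in more than $2q$ measurements. This preserves statement 1 of Theorem 1. It also forces every chain from $x^{(i)}$ to vanish on the connecting links, which preserves statements 2 and 3.

Consequently, there is a fixed network in which, with nonnegative delays on at most three links and at most one falsified probe, it is undecidable whether two delay patterns carry the same robust information.

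### 6.2 One nonlinear sensor

Nonlinear models are among the extensions proposed in [1]. Take the matrix of Corollary 1 with $k=3$, allow all signals in $\mathbb R^n$, and append $2q+1$ copies of the measurement

$$x\longmapsto\sum_{|S|=4}\ \prod_{i\in S}x_i^2 .$$

This polynomial vanishes exactly on $\Sigma_3$. Its value is the same for any two signals that can produce the same observation. So a chain that starts in $\Sigma_3$ stays there, and the classes of the $x^{(i)}$ are unchanged. Undecidability therefore holds for unrestricted signals, with linear sensors and copies of one sensor of degree eight.

## 7 Relation to other recovery and reachability problems

### 7.1 Partial recovery

The closest work is [1], from which we take robust functions and minimal solution sets. Its NP-hardness theorem is the only earlier lower bound we know for computing these sets, and it needs $q$ to grow with the input. Roy et al. [2] give a sufficient condition for recovering a linear projection of an unrestricted signal. The results in [3, 4, 5] concern recovery of the whole sparse signal under assumptions on the matrix.

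Describing common knowledge by connected components, as in Proposition 1, goes back to Gács and Körner [14]. It also underlies Nair's nonstochastic information [15]. The noncomputability results of Bastounis, Hansen and Vlačić for sparse regularization [18] concern inexactly given inputs. In Corollary 1, the matrix is fixed and all inputs are exact.

### 7.2 Reachability for linear maps

Many reachability problems for linear maps are undecidable. Examples include linear control with a finite union of affine subspaces as the control set [16], and mortality for $2\times2$ integer matrices [17]. In those problems the transitions are directed and are specified by the instance. Here the transitions are symmetric and include every confusable pair of sparse signals. Propositions 2 and 3 are the new steps that control all these pairs.

On the positive side, vector reachability in $\mathrm{SL}_2(\mathbb Z)$ is decidable [11], and subgroup membership in the modular group is decidable in polynomial time [10]. Proposition 5 is a variant of these results. Theorem 2 adds the reduction from robust information, including the singular maps and the identifications along lines.

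## 8 Conclusion

The two characterizations in [1] have no computable common extension. For $0$–$1$ matrices the boundary is exact: equality of robust information is decidable in polynomial time when $k\le2$ or $q=0$, and undecidable for a fixed matrix whenever $k\ge3$ and $q\ge1$. For Gaussian matrices with $2\le k<n$, $q\ge1$ and $m=k+2q$, even a measurable description is almost surely impossible.

We leave open the case $k=2$ for general rational matrices. There the maps between planes may lie outside $\mathrm{GL}_2(\mathbb Z)$, and Proposition 5 no longer applies.

## References

[1] V. Halder, A. Reiffers-Masson, A. Aïssa-El-Bey and G. Thoppe. Robustness to sparse adversarial corruption in arbitrary linear measurements: Beyond exact recovery. arXiv:2510.24215v5.

[2] N. Roy, V. Halder, G. Thoppe, A. Reiffers-Masson, M. Dhanakshirur, Naman and A. Azor. Tight convergence rates for online distributed linear estimation with adversarial measurements. arXiv:2604.06282.

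[3] R. Foygel and L. Mackey. Corrupted sensing: Novel guarantees for separating structured signals. arXiv:1305.2524.

[4] B. Adcock, A. Bao, J. D. Jakeman and A. Narayan. Compressed sensing with sparse corruptions: Fault-tolerant sparse collocation approximations. arXiv:1703.00135.

[5] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.

[6] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[7] J. H. Conway. Unpredictable iterations. *Proc. 1972 Number Theory Conference*, University of Colorado, Boulder, 49–52.

[8] H. P. Barendregt. *The Lambda Calculus: Its Syntax and Semantics.* Revised edition, North-Holland, 1984.

[9] J. R. Stallings. Topology of finite graphs. *Invent. Math.* 71, 1983.

[10] Y. Gurevich and P. Schupp. Membership problem for the modular group. *SIAM J. Comput.* 37, 2007.

[11] I. Potapov and P. Semukhin. Vector reachability problem in $\mathrm{SL}(2,\mathbb Z)$. arXiv:1510.03227.

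[12] E. Bach, J. Driscoll and J. Shallit. Factor refinement. *J. Algorithms* 15, 1993.

[13] R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* 8, 1979.

[14] P. Gács and J. Körner. Common information is far less than mutual information. *Probl. Control Inf. Theory* 2, 1973.

[15] G. N. Nair. A nonstochastic information theory for communication and state estimation. *IEEE Trans. Automat. Control* 58, 2013.

[16] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell. On the decidability of reachability in linear time-invariant systems. arXiv:1802.06575.

[17] T. Quartz, I. O. Shevchenko, H. De Sterck and J. Liu. Mortality is undecidable for $2\times2$ integer matrices. arXiv:2611.06562.

[18] A. Bastounis, A. C. Hansen and V. Vlačić. The extended Smale's 9th problem. arXiv:2110.15734.
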